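# The Exact Complexity of Variance Reduction in the Geometry of Sign-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign updates are adapted to $\ell_\infty$-smoothness, coordinate-wise noise bounds and $\ell_1$-stationarity. In this geometry signSGD has the dimension-free complexity $O(\epsilon^{-4})$. The $\epsilon^{-3}$ guarantee of its variance-reduced version, SSVR, rests on Euclidean assumptions. We determine what variance reduction can achieve in the sign geometry itself.

Suppose that the sample functions are $L$-smooth in $\ell_\infty$, the initial gap is $\Delta$, and the coordinates of the noise have $L^p$-norms summing to $\sigma$. For every $1<p<\infty$ and every dimension $d$ above a squared logarithm, the minimax number of gradient calls is, up to constants depending only on $p$,

$$
\Big(\frac{\sigma}{\epsilon}\Big)^{\max\{2,\frac p{p-1}\}}+\frac{L\Delta\sigma}{\epsilon^3}\,\min\Big\{d^{1/p},\Big(\frac{\sigma}{\epsilon}\Big)^{\frac1{p-1}}\Big\}.
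$$

Thus, in high dimension, no algorithm improves on mini-batch signSGD under finite variance or heavier tails. Every moment beyond the second gives a polynomial improvement, and bounded noise gives a dimension-free $\tilde O(\epsilon^{-3})$ bound. For sums of $m$ functions with no noise assumption, the complexity is $\Theta(m+\sqrt{m\min\{m,d\}}\,L\Delta\epsilon^{-2})$. One sign method attains all the upper bounds. The lower bounds hold for all randomized algorithms, with unrestricted reuse of samples.

## 1 Introduction

We consider the smooth non-convex problem

$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)],\tag{1}
$$

where the goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_1\le\epsilon$. A sign-based method maintains a gradient estimate $v_t$ and moves by $x_{t+1}=x_t-\eta\operatorname{Sign}(v_t)$.

This step is steepest descent for the $\ell_\infty$-norm [4]. Its natural parameters are the $\ell_\infty$-smoothness constant $L$ and the sum $\sigma=\sum_i\sigma_i$ of the coordinate noise levels. In these terms signSGD needs $O(L\Delta\sigma^2\epsilon^{-4})$ samples, with no factor of $d$, and it provably outperforms SGD [5, 24].

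Jiang, Yang, Yang and Zhang [18] asked whether variance reduction accelerates sign methods. Their SSVR algorithm needs $O(d^{3/2}\epsilon^{-3})$ samples under Euclidean smoothness and variance bounds. Converting those constants into $L$ and $\sigma$ costs factors of $d$ and $\sqrt d$, which accounts exactly for the $d^{3/2}$. This suggests a dimension-free bound $O(L\Delta\sigma\epsilon^{-3})$, under which the benefits of signs and of variance reduction would combine. The question behind their work therefore remains: *how much does variance reduction help when smoothness and noise are measured in the geometry of sign updates?*

We show that the suggested bound is false under finite variance, and that the answer is governed by the tails of the noise. Let $\sigma_i$ bound the $L^p$-norm of the noise in coordinate $i$. In high dimension the optimal complexity is

$$
\Theta\big(\epsilon^{-3-\frac1{p-1}}\big)\qquad\text{for every }1<p<\infty .
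$$

For $p\le2$ this is the rate of plain mini-batching, so smoothness of the samples gives no gain. For $p>2$ the exponent keeps falling toward $3$. Euclidean geometry behaves differently: there, two moments already give $\epsilon^{-3}$.

The same obstruction affects finite sums,

$$
\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{s=1}^m f_s(x).\tag{2}
$$

Under Euclidean smoothness, variance reduction lowers the cost of a step from $m$ gradients to $\sqrt m$ [12, 18]. We prove that the optimal cost in the sign geometry is $\sqrt{m\min\{m,d\}}$. Without a noise bound, full-batch sign descent is therefore optimal whenever there are at least as many parameters as components.

To state one formula for both problems, write $m=\infty$ for problem (1) and set

$$
H=\frac{L\Delta}{\epsilon^2},\quad S=\frac\sigma\epsilon,\quad q=\frac p{p-1},\quad \bar q=\max\{2,q\},\quad
\Lambda=\min\big\{S^q,\ d^{1/p}S,\ m,\ \sqrt{md}\big\}.\tag{3}
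$$

Our contributions are as follows.

- We give a sign method that makes $O_p(\min\{m,S^{\bar q}\}+H\Lambda)$ calls for every $1<p<\infty$. For bounded noise it loses a squared logarithm (Theorem 1).
- We prove a matching lower bound for all randomized algorithms once $d\ge C\log^2H$. This fixes the joint dependence on $\epsilon,L,\Delta,\sigma,d$ and $m$, with no logarithmic gap for finite $p$ (Theorem 2).
- For bounded gradients, we show that the dimension-free $\tilde O(\epsilon^{-3})$ rate holds with linear speedup when heterogeneous workers and a server exchange only signs (Theorem 3).

**Table 1.** Gradient calls needed for $\ell_1$-stationarity. The start-up term $S^{\bar q}$ is omitted.

| Result | Setting | Smoothness | Complexity |
|---|---|---|---|
| signSGD [24] | $p=2$ | $\ell_\infty$, objective only | $O(L\Delta\sigma^2\epsilon^{-4})$ |
| SSVR [18] | bounded variance | Euclidean | $O(d^{3/2}\epsilon^{-3})$ |
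| SSVR-FS [18] | finite-sum | Euclidean | $O(m+d\sqrt m\,\epsilon^{-2})$ |
| **Theorems 1, 2** | $p=2$ | $\ell_\infty$ | $\Theta(L\Delta\sigma\epsilon^{-3}\min\{\sqrt d,S\})$ |
| **Theorems 1, 2** | $1<p<\infty$ | $\ell_\infty$ | $\Theta_p(L\Delta\sigma\epsilon^{-3}\min\{d^{1/p},S^{1/(p-1)}\})$ |
| **Theorems 1, 2** | bounded noise | $\ell_\infty$ | $\tilde\Theta(L\Delta\sigma\epsilon^{-3})$ |
| **Theorems 1, 2** | finite-sum | $\ell_\infty$ | $\Theta(m+\sqrt{m\min\{m,d\}}\,L\Delta\epsilon^{-2})$ |

## 2 Related work

### 2.1 SignSGD and its variants

Bernstein et al. [5] analyzed signSGD with coordinate-wise constants, and Balles et al. [4] identified $\ell_\infty$-smoothness as the relevant condition. Tao et al. [24, 25] proved tight $\epsilon^{-4}$ bounds for signSGD, with and without momentum, in the geometry used here. Their lower bounds concern those particular algorithms. Sign methods under moments of order $p\le2$ are studied in [19, 27].

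For the spectral norm, Zhang and Lin [28] and Hübler et al. [15] proved dimension-dependent lower bounds. They bound a moment of the norm of the noise and assume smoothness of the objective. Under our coordinate-wise assumption, the problem without variance reduction is dimension-free. The dimension enters only when one tries to exploit smooth samples.

### 2.2 Stochastic variance reduction methods

SPIDER [12], STORM [10] and PAGE [20] attain the Euclidean exponent $3$. Heavy-tailed Euclidean versions are treated in [13]. Variance-reduced sign methods include SignSVRG [9], SSVR [18], and the distributed methods of Jiang, Li and Zhang [17]. The last two are the closest to this paper, and both assume Euclidean smoothness.

Our estimator has a known form. It is a nested estimator in the sense of Zhou et al. [29], arranged like the binary mechanism for private counting [8, 11]. Tree-structured gradient estimators appear in private optimization [2, 3], and our batch sizes follow the multilevel Monte Carlo rule [14]. The ingredient specific to our upper bound is the interpolation estimate in Lemma 1.

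### 2.3 Lower bounds

Carmon et al. [7] and Arjevani et al. [1] proved the Euclidean lower bounds with chains of hidden directions in polynomially large dimension. Peng et al. [21] handled individually smooth finite sums by spreading each direction over weakly biased signs. We use both ideas.

A standard chain spends at least one coordinate on each link. It cannot give the dependence on $d$ when $d$ is smaller than the chain length, so we build a chain that reuses its coordinates. For noiseless Euclidean problems, tight randomized lower bounds in constant dimension were recently obtained in [16].

## 3 The proposed method

### 3.1 Setting

An algorithm starts at $x_0=0$, where $f(0)-\inf f\le\Delta$. An oracle call specifies a point $x$ and an index $s$, and returns $f(x;\xi_s)$ and $\nabla f(x;\xi_s)$. In problem (1) the $\xi_s$ are independent samples and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$. In problem (2) we have $\xi_s=s\in[m]$, and expectations over $\xi$ refer to a uniform index. Any index may be reused at any time.

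**Assumption 1 (Smooth samples).** For all $x,y,\xi$,
$$\|\nabla f(x;\xi)-\nabla f(y;\xi)\|_1\le L\|x-y\|_\infty .$$

**Assumption 1′ (Average smoothness).** For all $x,y$,
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|_1^2\le L^2\|x-y\|_\infty^2 .$$

**Assumption 2 (Coordinate-wise noise).** For a given $p\in(1,\infty]$, there are numbers $\sigma_i\ge0$ with $\sum_i\sigma_i\le\sigma$ such that, for all $x$ and $i$,
$$\|\nabla_i f(x;\xi)-\nabla_i f(x)\|_{L^p}\le\sigma_i .$$

We use the notation (3), with $q=1$ when $p=\infty$, and assume $H,S\ge1$. For finite $m$ we allow $\sigma=\infty$, which removes Assumption 2. Throughout, "smooth" refers to the $\ell_\infty/\ell_1$ pair. The letter $C$ denotes a universal constant, and $\nu(t)$ is the largest $k$ such that $2^k$ divides $t$.

### 3.2 Dyadic sign-based variance reduction

SSVR corrects its estimate with gradient differences between consecutive iterates. Our method uses differences over all dyadic lags, so each estimate contains at most one error of each scale.

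> **Algorithm 1 (Dyadic SSVR).**
> **Input:** horizon $T$, step size $\eta$, depth $J$, batch sizes $B_*,B_0,\dots,B_{J-1}$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $2^J$ divides $t$, let $v_t$ be the average of $B_*$ fresh sample gradients at $x_t$. If $m\le B_*$, use the exact gradient instead.
> 2. Otherwise put $k=\nu(t)$, draw $B_k$ fresh independent samples, and set
> $$v_t=v_{t-2^k}+\frac1{B_k}\sum_{b=1}^{B_k}\big[\nabla f(x_t;\xi_t^b)-\nabla f(x_{t-2^k};\xi_t^b)\big].$$
> 3. Set $x_{t+1}=x_t-\eta\operatorname{Sign}(v_t)$.
>
> **Return** $x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

The method stores at most $J+1$ earlier pairs $(x_t,v_t)$. Its parameters, given in Appendix A, depend on $\sigma$ but not on the individual $\sigma_i$.

**Theorem 1.** *Under Assumptions 1 and 2 with $1<p<\infty$, Algorithm 1 ensures $\mathbb E\|\nabla f(x_\tau)\|_1\le\epsilon$ with*
$$O_p\big(\min\{m,S^{\bar q}\}+H\Lambda\big)$$
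*calls. For $p=\infty$ the same holds with $H\Lambda$ multiplied by $\log^2(2\min\{d,S\})$. For $p\ge2$, Assumption 1′ can replace Assumption 1.*

**Remark.** Higher moments matter for the following reason. A gradient difference of small $\ell_1$-norm may consist of a few large entries whose positions depend on the sample. Such vectors cancel slowly under averaging. A moment bound limits the height of the entries, which forces them to overlap.

Inserting our variance estimate into the usual two-level SPIDER analysis gives only $HS^{1+q/2}$ for $p\ge2$ in high dimension. For bounded noise this is $\epsilon^{-7/2}$. Using all dyadic lags removes the loss.

## 4 A matching lower bound

Let $\mathsf N$ be the least number of calls with which some randomized algorithm ensures $\mathbb E\|\nabla f(\hat x)\|_1\le\epsilon$ on every instance satisfying Assumptions 1 and 2. The algorithm need not use sign updates, and $\hat x$ need not be a queried point.

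**Theorem 2.** *There is a universal constant $C$ with the following property. If $1<p\le\infty$, $m\in\mathbb N\cup\{\infty\}$, $S\ge1$, $H\ge C$ and $d\ge C\log^2H$, then*
$$\mathsf N=\Omega_p\big(\min\{m,S^{\bar q}\}+H\Lambda\big).$$
*Consequently, for $p<\infty$,*
$$\mathsf N=\Theta_p\Big(\min\{m,S^{\bar q}\}+\frac{L\Delta}{\epsilon^2}\min\big\{S^q,\ d^{1/p}S,\ m,\ \sqrt{md}\big\}\Big).$$

**Remark.** Take $p=2$ and $m=\infty$. When $d\le\sigma^2/\epsilon^2$, the rate $\epsilon^{-3}$ costs exactly an extra factor of order $\sqrt d$. In larger dimension, signSGD is minimax optimal even among variance-reduced methods. This is consistent with [18], because $\ell_\infty$-smoothness with constant $L$ does not imply Euclidean smoothness with constant $L/d$.

**Remark.** The hard instances satisfy Assumption 1. Hence, for $2\le p<\infty$, individual and average smoothness have the same complexity. Light tails alone give no gain: if only $f$ is assumed smooth, the same construction forces $\Omega(HS^2)$ calls under bounded noise (Appendix B.4).

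The hard objective is a smooth binary search through a sequence of hidden sign vectors, which we call keys. Each level of the search has its own block of coordinates, shared by all keys at that level. Only one key per level affects the objective near any given point. This is why a squared logarithm of coordinates is enough.

To hide a key at the lowest level, we split its coordinates into $M$ groups. A sample shows only one group, through random signs of bias $1/h$. Learning the key then takes about $Mh^2$ calls, while the smoothness grows only by a factor $h$. The resulting cost per unit of $H$ is $Mh$, subject to
$$M\lesssim d,\qquad hM^{1/q}\lesssim S,\qquad Mh^2\le m,\qquad h\gtrsim1 .$$
Maximizing $Mh$ under these constraints gives $\Lambda$.

## 5 Sign-based variance reduction with one-bit messages

Now let $f=\frac1n\sum_{j=1}^nf_j$, where worker $j$ samples from its own distribution. Suppose that $|\nabla_if_j(x;\xi)|\le G_i$, and put $G=\sum_iG_i$. For each sample, the worker draws $U$ uniformly from $[-1,1]^d$ and reports the signs

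$$\operatorname{Sign}\big(\nabla_if_j(x;\xi)-G_iU_i\big),\qquad i\in[d].\tag{4}$$

This is the unbiased stochastic sign used in [18, 22]. We use the same $U$ at both points of a gradient difference. The server multiplies coordinate $i$ by $G_i$, runs Algorithm 1 on the reports, and broadcasts $\operatorname{Sign}(v_t)$. As in [17], the server keeps a gradient estimate instead of taking a majority vote.

**Theorem 3.** *Suppose that every worker satisfies Assumption 1′ and the gradient bounds above, with $G\ge\epsilon$. Then $\mathbb E\|\nabla f(x_\tau)\|_1\le\epsilon$ after $O(H)$ broadcast sign vectors and*
$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{G^2}{n\epsilon^2}+\frac{L\Delta G}{n\epsilon^3}\log^2\frac{2G}\epsilon\Big)$$
*gradient calls and transmitted sign vectors per worker.*

**Remark.** The bound has no explicit factor of $d$, and no real-valued scale is transmitted. The two SSVR-MV guarantees in [18] have, respectively, an error floor and the exponent $4$. The exponent $3$ is reached in [17] under Euclidean assumptions, with polynomial factors of $d$.

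## 6 Conclusion

In the sign geometry, the value of variance reduction depends jointly on the dimension and on the tails of the noise. Theorems 1 and 2 determine it up to constants for every finite moment order $p>1$, for both expectations and finite sums.

Three cases remain open. For bounded noise, our bounds differ by $\log^2(2\min\{d,S\})$. The lower bound does not cover $d<C\log^2H$. Finally, our result is a worst case over noise profiles with a given sum, so a particular profile may be easier.

## A Proof of Theorem 1

By enlarging the $\sigma_i$, we may assume $\sum_i\sigma_i=\sigma$. Define
$$w_i=\tfrac12\big(\sigma_i/\sigma+1/d\big),\qquad \|z\|_w^2=\sum_i z_i^2/w_i .$$
Since $\sum_iw_i=1$, the Cauchy–Schwarz inequality gives $\|z\|_1\le\|z\|_w$. We also have $1/w_i\le2d$ and $\sigma_i/w_i\le2\sigma$. If $\sigma=\infty$, take $w_i=1/d$; only part (i) of the next lemma is then needed.

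**Lemma 1.** *Let $r=L\|x-y\|_\infty$ and $X=\nabla f(x;\xi)-\nabla f(y;\xi)$, and put $Z=X-\mathbb EX$.*

*(i) If $\mathbb E\|X\|_1^2\le r^2$, then $\mathbb E\|Z\|_w^2\le2dr^2$.*

*(ii) If $p\ge2$ and $\mathbb E\|X\|_1\le r$, then $\mathbb E\|Z\|_w^2\le8\sigma^qr^{2-q}$.*

*(iii) If $p<2$ and $\|X\|_1\le r$ always, then $\mathbb E\|Z\|_w^2\le8\sigma^p(dr)^{2-p}$.*

*Proof.* For (i), use $\mathbb E\|Z\|_2^2\le\mathbb E\|X\|_2^2\le r^2$.

Assumption 2 gives $\|Z_i\|_{L^p}\le2\sigma_i$. For (ii), let $b_i=\mathbb E|Z_i|$, so that $\sum_ib_i\le2r$. Interpolation between $L^1$ and $L^p$ yields $\mathbb EZ_i^2\le b_i^{2-q}(2\sigma_i)^q$. Hölder's inequality over the coordinates then gives
$$\mathbb E\|Z\|_w^2\le2^{q+1}\sigma\sum_ib_i^{2-q}\sigma_i^{q-1}\le2^{q+1}\sigma(2r)^{2-q}\sigma^{q-1}=8\sigma^qr^{2-q}.$$

For (iii), we have $|Z_i|\le2r$, so $\mathbb EZ_i^2\le(2r)^{2-p}(2\sigma_i)^p$. Hence
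$$\mathbb E\|Z\|_w^2\le8\sigma r^{2-p}\sum_i\sigma_i^{p-1}\le8\sigma^p(dr)^{2-p}.\qquad\blacksquare$$

**Parameters.** Let $\bar B=\min\{m,S^{\bar q}\}$, and let $J$ be the least nonnegative integer with $2^J\ge\bar B/\Lambda$. Set
$$\eta=\frac\epsilon{2L},\qquad T=\lceil4H\rceil,\qquad B_*=\lceil(32S)^{\bar q}\rceil .$$
For $0\le k<J$, define
$$
V_k=\begin{cases}8\min\{d4^k,\ S^q2^{k(2-q)}\},&p\ge2,\\ 8\min\{d4^k,\ S^p(d2^k)^{2-p}\},&p<2,\end{cases}
$$
and
$$a_k=\sqrt{V_k2^{-k}},\qquad A=\sum_{k<J}a_k,\qquad B_k=\lceil256Aa_k2^k\rceil.\tag{5}$$

**Estimation error.** Let $e_t=v_t-\nabla f(x_t)$. For independent centered variables and $1\le r\le2$, the von Bahr–Esseen inequality [26] states that $\mathbb E|\sum_bX_b|^r\le2\sum_b\mathbb E|X_b|^r$. Apply it in each coordinate with $r=\min\{p,2\}$. Whenever $2^J$ divides $t$, this gives
$$\mathbb E\|e_t\|_1\le2\sigma B_*^{-1/\bar q}\le\epsilon/16 .$$

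At any other time, $e_t=e_{t-2^k}+\delta_t$, where $k=\nu(t)$ and $\delta_t$ has mean zero given the past. Since $L\|x_t-x_{t-2^k}\|_\infty\le2^k\epsilon$, Lemma 1 gives $\mathbb E\|\delta_t\|_w^2\le\epsilon^2V_k/B_k$.

Iterate the map $t\mapsto t-2^{\nu(t)}$ until it reaches a multiple of $2^J$. The times visited are deterministic and have distinct values of $\nu$. The corresponding $\delta$'s are martingale differences, so their sum has expected squared $w$-norm at most
$$\epsilon^2\sum_{k<J}V_k/B_k\le\epsilon^2/256 .$$
Therefore $\mathbb E\|e_t\|_1\le\epsilon/8$ for every $t$.

**Descent.** The objective $f$ is $L$-smooth. The standard inequality $\langle g,\operatorname{Sign}(v)\rangle\ge\|g\|_1-2\|v-g\|_1$, used as in [18], gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|_1+2\eta\|e_t\|_1+L\eta^2/2 .$$
Summing over $t$, we obtain
$$\mathbb E\|\nabla f(x_\tau)\|_1\le\frac\Delta{\eta T}+\frac\epsilon4+\frac\epsilon4\le\epsilon .$$

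**Number of calls.** At most $T2^{-k}$ times satisfy $\nu(t)=k$. The total number of calls is thus at most
$$\min\{m,B_*\}(1+T2^{-J})+2T(256A^2+2)=O_p(\bar B+H\Lambda+HA^2).\tag{6}$$
It remains to bound $A^2$. First let $p<\infty$, and put $\kappa=\min\{p,q\}-1>0$. We consider each possible value of $\Lambda$.

- If $\Lambda=m$, or if $\Lambda=S^q$ with $p\le2$, then $\bar B\le\Lambda$. So $J=0$ and $A=0$.
- If $\Lambda=\sqrt{md}$, every $k<J$ satisfies $2^k<\sqrt{m/d}$. Since $a_k^2\le8d2^k$, a geometric sum gives $A^2=O(\Lambda)$.
- If $\Lambda=S^q$ with $p>2$, then $a_k^2\le8\Lambda2^{-k\kappa}$. So $A^2=O_p(\Lambda)$.
- If $\Lambda=d^{1/p}S$, put $R=Sd^{-1/q}$. Both definitions of $V_k$ give
$$a_k^2=8\Lambda\min\{2^k/R,\ (R/2^k)^\kappa\}.$$
The terms decay geometrically on both sides of $2^k=R$, so $A^2=O_p(\Lambda)$.

For $p=\infty$, the cases $\Lambda=m$ and $\Lambda=\sqrt{md}$ are unchanged. Otherwise $\Lambda=S$, every $k<J$ satisfies $2^k<S$, and $a_k^2=8\min\{d2^k,S\}$. The terms with $2^k<S/d$ sum to $O(\sqrt S)$. There are at most $1+\log_2\min\{d,S\}$ further terms. Hence $A^2=O(S\log^2(2\min\{d,S\}))$. $\blacksquare$

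## B Proof of Theorem 2

The main step is the following statement. We use Hoeffding's and Pinsker's inequalities in their standard forms [6, 23].

**Proposition 1.** *There is a universal constant $C_1\ge1$ with the following property. Let $K\ge2$, $M\ge1$, $h\ge500$ and $m\ge Mh^2$ be integers, and suppose*
$$d\ge\max\{2M,\ C_1K(K+\log(Mh))\}.$$
*Then there is a random finite sum $F=\frac1m\sum_sF_s$ on $\mathbb R^d$ whose every realization satisfies:*

*(a) $F(0)-\inf F\le44\cdot2^K$;*

*(b) $F$ is $C_1$-smooth, and every $F_s$ is $C_1h$-smooth;*

*(c) Assumption 2 holds with $\sum_i\sigma_i\le C_1hM^{1/q}$.*

*Moreover:*

*(d) for any algorithm making at most $10^{-7}2^KMh^2$ calls, the output satisfies $\|\nabla F(\hat x)\|_1\ge1/10$ with probability at least $1/2$.*

### B.1 The objective

**The tree.** Put $\rho_k=2^{2k/3}$ and $\rho(c)=\rho_{\nu(c)}$. The nodes of the tree are dyadic intervals, and the root is $(0,2^K]$. A node $(a,b]$ of length $2^k$ is a leaf if $k=0$ or $\rho(b)\ge4\cdot2^k$. Otherwise it is split at its midpoint, which we call a *gate*. A gate $c$ splits a node of length $2^{\nu(c)+1}$.

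The root is not a leaf. The gates are exactly the endpoints of leaves other than $0$ and $2^K$. A leaf $(a,b]$ lies in the right subtree of gate $a$ if $a>0$, and in the left subtree of gate $b$ if $b<2^K$.

**Lemma 2.** *Every leaf $(a,b]$ of length $2^k$ satisfies $\rho(b)\le8\cdot2^k$. At least $2^{K-2}$ gates are odd.*

*Proof.* A left child has $\nu(b)=k$. A right child shares $b$ with its parent, which is not a leaf. This proves the first claim.

A leaf with $k\ge1$ has $\nu(b)\ge3k/2+3$. These leaves therefore have total length at most
$$\sum_{k\ge1}2^k\,2^{K-3k/2-3}<2^{K-1}.$$
So there are at least $2^{K-1}$ unit leaves. They come in sibling pairs, each separated by an odd gate. $\blacksquare$

**Keys.** Choose disjoint sets of coordinates $I_0,\dots,I_{K-1}$ with sizes
$$D_0=M\lfloor d/(2M)\rfloor,\qquad D_k=\lfloor d/(2K)\rfloor\quad(k\ge1).$$
All these sizes are at least $D:=d/(4K)$. The remaining coordinates are unused. Each gate $c$ receives an independent uniform key $u_c\in\{\pm1\}^{I_{\nu(c)}}$.

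Define $\phi$ and $\psi$ by $\phi(0)=\psi(0)=0$ and
$$\phi'(t)=\min\{1,(2-|t|)_+\},\qquad\psi'(t)=\operatorname{Sign}(t)\,(1-\phi'(t)).$$
Then $\phi$ is odd and nondecreasing, with $\phi(1)=1$ and $|\phi|\le3/2$. The function $\psi$ is even and nonnegative. Both derivatives are 1-Lipschitz. Put
$$Y_k(x;z)=\frac1{D_k}\sum_{i\in I_k}z_i\,\phi(x_i/\rho_k),\qquad y_c(x)=Y_{\nu(c)}(x;u_c)\in[-\tfrac32,\tfrac32].$$

**The function.** Fix infinitely differentiable functions $\alpha,\beta:\mathbb R\to[0,1]$ such that:

- $\alpha$ is nonincreasing, equals $1$ on $(-\infty,1/2]$, and vanishes on $[0.6,\infty)$;
- $\beta$ is nondecreasing, vanishes on $(-\infty,0.65]$, and equals $1$ on $[3/4,\infty)$.

Let $\theta(y)=2(y-1/4)_+^2$ and $\Gamma_k=22\cdot2^k-10\rho_k$.

We attach a function $P$ to every node. A leaf $(a,b]$ receives $P=\rho(b)y_b$ if $b<2^K$, and $P=0$ otherwise. An internal node with gate $c$, where $k=\nu(c)$, receives
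$$P=\alpha(y_c)\,(P_{\rm left}-\Gamma_k)+\beta(y_c)\,(P_{\rm right}+\Gamma_k)+\rho_k\,\theta(y_c).\tag{7}$$
The objective is
$$F=-P_{\rm root}+\Psi,\qquad\Psi(x)=\sum_{k<K}\frac{\rho_k}{D_k}\sum_{i\in I_k}\psi(x_i/\rho_k).$$

**Lemma 3.** *A node of length $2^k$ satisfies $|P|\le\Gamma_k$. Moreover, $F$ is $C$-smooth.*

*Proof.* For a leaf, Lemma 2 gives $|P|\le12\cdot2^k\le\Gamma_k$. In (7), at most one of $\alpha(y_c)$ and $\beta(y_c)$ is nonzero, and $\theta(y_c)\le4$. By induction,
$$|P|\le2\Gamma_k+4\rho_k\le\Gamma_{k+1},$$
where we used $10(2-2^{2/3})>4$.

For a function $g$, write $[g]_0=\sup|g|$ and $[g]_1=\sup\|\nabla g\|_1$, and let $[g]_2$ be its smoothness constant. These quantities obey the product rules
$$[g\tilde g]_1\le[g]_1[\tilde g]_0+[g]_0[\tilde g]_1,\qquad[g\tilde g]_2\le[g]_2[\tilde g]_0+2[g]_1[\tilde g]_1+[g]_0[\tilde g]_2 .$$
A bound on any of them that holds near every point holds globally. For $j=0,1,2$ and $\chi\in\{\alpha,\beta,\theta\}$, direct differentiation gives
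$$[Y_k(\cdot\,;z)]_j\le\tfrac32\rho_k^{-j}\|z\|_1/D_k,\qquad[\chi(y_c)]_j\le C\rho(c)^{-j}.\tag{8}$$

Let $Q_{j,k}$ be the maximum of $1$ and all values $[P]_j$ over nodes of length $2^k$. Leaves satisfy $[P]_1,[P]_2\le1$. Near any point, one of the first two terms of (7) vanishes identically. Hence
$$Q_{1,k+1}\le Q_{1,k}+C2^k/\rho_k,$$
which gives $Q_{1,k}\le C2^{k/3}$. In the same way,
$$Q_{2,k+1}\le Q_{2,k}+C\big(2^k/\rho_k^2+Q_{1,k}/\rho_k\big)\le Q_{2,k}+C2^{-k/3}.$$
These increments are summable, so $[P_{\rm root}]_2\le C$. Finally, $[\Psi]_2\le\sum_k\rho_k^{-1}\le C$. $\blacksquare$

Since $\Psi\ge0$ and $\Psi(0)=0$, this proves (a) and the first part of (b).

The *path of $x$* starts at the root. At gate $c$ it turns left if $y_c(x)\le5/8$, and right otherwise.

**Lemma 4.** *If the path of $x$ ends at a leaf $(a,b]$ with $b<2^K$, then $\|\nabla F(x)\|_1\ge1/10$.*

*Proof.* Regard each $P$ as a function of the variables $y_e$, and write $\partial_e=\partial/\partial y_e$. By Lemma 3, the terms $\alpha'(y_c)(P_{\rm left}-\Gamma_k)$ and $\beta'(y_c)(P_{\rm right}+\Gamma_k)$ are nonnegative. Thus (7) gives
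$$\partial_eP\ge\alpha(y_c)\,\partial_eP_{\rm left}+\beta(y_c)\,\partial_eP_{\rm right}+\mathbf 1_{\{e=c\}}\,\rho(c)\,\theta'(y_c).\tag{9}$$
By induction, all partial derivatives are nonnegative.

We claim that some gate $c$ on the path satisfies
$$y_c\le3/4\qquad\text{and}\qquad\lambda:=\partial_cP_{\rm root}/\rho(c)\ge1 .$$
Suppose first that a gate on the path has $y_c\in[1/2,3/4]$, and take the first such gate. Every earlier factor $\alpha$ or $\beta$ along the path equals $1$, and $\theta'(y_c)\ge1$. The claim then follows from (9).

Otherwise all factors along the path equal $1$. The path turned left at gate $b$, so $y_b<1/2$. The leaf has $\partial_bP=\rho(b)$, and (9) proves the claim with $c=b$.

Near $x$, the function $P_{\rm root}$ depends only on the gates of the path. These gates have distinct values of $\nu$. So, for $k=\nu(c)$, the coordinates in $I_k$ enter $P_{\rm root}$ only through $y_c$. For $i\in I_k$, put $t_i=u_{c,i}x_i/\rho_k$. Then
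$$-D_k\,u_{c,i}\,\nabla_iF(x)=\lambda\phi'(t_i)-\psi'(t_i).$$
If $t_i\le1$, then $-\psi'(t_i)=1-\phi'(t_i)$, and the right side is at least $1$.

Let $\pi$ be the fraction of $i\in I_k$ with $t_i\le1$. We have
$$\frac34\ge y_c=\frac1{D_k}\sum_{i\in I_k}\phi(t_i)\ge(1-\pi)-\frac32\pi .$$
Therefore $\|\nabla F(x)\|_1\ge\pi\ge1/10$. $\blacksquare$

### B.2 The components

Split $I_0$ into $M$ groups of equal size. For every odd gate $c$ and every $i\in I_0$, draw a row
$$(\varepsilon_{c,i,1},\dots,\varepsilon_{c,i,h^2})\in\{\pm1\}^{h^2}$$
uniformly among the rows with sum $hu_{c,i}$. Such rows exist because $h^2\equiv h\pmod 2$. The rows are independent given the keys.

Let $r=\lfloor m/(Mh^2)\rfloor$ and $\omega=m/(rMh^2)\in[1,2]$. Assign each label $(g,l)\in[M]\times[h^2]$ to $r$ of the indices $s\in[m]$, in a fixed way. Leave the other indices unlabeled. Define
$$z^s_{c,i}=\begin{cases}\omega Mh\,\varepsilon_{c,i,l},&\text{if $s$ has label $(g,l)$ and $i$ is in group $g$},\\0,&\text{otherwise.}\end{cases}$$
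With $s$ uniform on $[m]$, these vectors satisfy
$$\mathbb E_s\,z_c^s=u_c,\qquad\|z_c^s\|_1/D_0\le2h,\qquad\|z^s_{c,i}\|_{L^p}\le2hM^{1/q}.\tag{10}$$

Define $F_s$ in the same way as $F$, with one change. For each odd gate $c$, the leaf $(c-1,c]$ receives $Y_0(x;z_c^s)$ in place of $y_c$. The arguments of $\alpha$, $\beta$ and $\theta$ are not changed.

Let $W_c$ be the product of the factors $\alpha(y_e)$ or $\beta(y_e)$ from the root to that leaf. Since (7) is affine in the children,
$$F_s-F=-\sum_{\text{odd gates }c}W_c\cdot Y_0(\cdot\,;z_c^s-u_c).\tag{11}$$
By (10), the average of the $F_s$ is $F$.

The closed supports of the $W_c$ are pairwise disjoint. Indeed, at the gate $e$ where two paths separate, one support requires $y_e\le0.6$ and the other requires $y_e\ge0.65$. Near any point, (11) therefore has at most one nonzero term, whose index $c$ does not depend on $s$.

Each $W_c$ has one factor from every level. From (8) and $\sum_k\rho_k^{-1}\le C$, we get $[W_c]_j\le C$ for $j=0,1,2$. The product rule and (10) now give $[F_s-F]_2\le Ch$, which completes (b).

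For $i\in I_k$, we also have $|\nabla_iW_c|\le C/(D_k\rho_k)$. It follows that
$$|\nabla_i(F_s-F)(x)|\le\frac{Ch}{D_k\rho_k}+\mathbf 1_{\{k=0\}}\frac{|z^s_{c,i}|+1}{D_0}.$$
By (10), we may take $\sigma_i=ChM^{1/q}/(D_k\rho_k)$ for all $x$. Summing over $i$ proves (c).

### B.3 The keys cannot be found quickly

**Lemma 5.** *Let $h\ge500$ and $\ell=\lfloor h^2/10^4\rfloor$. Consider uniform sign rows of length $h^2$ with sum $h$ and with sum $-h$. The laws of their first $\ell$ entries are within total variation distance $1/48$.*

*Proof.* After $l<\ell$ entries with sum $Z$, the next entry is $+1$ with probability
$$\frac12\Big(1+\frac{\pm h-Z}{h^2-l}\Big).$$
The two probabilities lie in $[1/3,2/3]$ and differ by at most $8/(7h)$. Their Kullback–Leibler divergence is at most their $\chi^2$-divergence, which is at most $6/h^2$. The chain rule and Pinsker's inequality bound the total variation distance by $\sqrt{3\ell}/h<1/48$. $\blacksquare$

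**Truncation.** For an odd gate $c$, obtain $F_s^{(c)}$ from $F_s$ by replacing $(\alpha(y_e),\beta(y_e),\theta(y_e))$ with $(1,0,0)$ at every gate $e\ge c$.

A leaf $(a,b]$ with $b>c$ has $a\ge c$. It lies to the right of gate $a$, so it disappears in the truncation. Hence $F_s^{(c)}$ depends only on the keys $u_e$ with $e<c$ and the vectors $z_e^s$ with $e\le c$.

Call a point $x$ *$c$-safe* if $y_e(x)<1/4$ for all gates $e\ge c$. Near a $c$-safe point, $F_s=F_s^{(c)}$ for every $s$. The path of such a point ends at a leaf with $b\le c$, so Lemma 4 applies to it.

**A simulated run.** It suffices to treat a deterministic algorithm, by conditioning on its random seed. Put $n_0=\lfloor M\ell/24\rfloor$. Since $\ell\ge25$, we have $n_0\ge Mh^2/10^6$.

An algorithm as in (d) makes fewer than $2^{K-2}n_0$ calls. Pad it to exactly that many, with the last call made at its output. Divide the calls into $2^{K-2}$ phases of length $n_0$.

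Let $c_1<c_2<\cdots$ be the odd gates. In the simulated run, we answer the calls of phase $j$ using $F_s^{(c_j)}$. Suppose that, in every phase $j$, every point queried is $c_j$-safe. By induction over the calls, the simulated and real runs then coincide. In that case the output has gradient norm at least $1/10$.

It remains to bound the probability of an unsafe point in the simulated run. Fix a call of phase $j$, let $x$ be its point, and fix a gate $e\ge c_j$.

*Case $e>c_j$.* The point $x$ is independent of $u_e$. Hoeffding's inequality gives
$$\Pr[y_e(x)\ge1/4]\le\exp(-D/72).$$

*Case $e=c_j$.* Condition on the keys and rows of all other gates. The rows of gate $e$ form $M$ independent tables, one for each group. They have not affected the run before phase $j$. During that phase, each call reveals at most one column of one table.

Given the key, the columns of each table are exchangeable. We may therefore assume that new columns are revealed in the order $1,2,\dots$, without changing the joint law of the key and the answers.

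Now give the algorithm the first $\ell$ columns of every table for free. When it asks for column $\ell+1$ of a table, reveal that entire table and call it *opened*. At most $n_0/\ell\le M/24$ tables are opened during the phase.

Let $\mu_i$ be the conditional mean of $u_{e,i}$ given the first $\ell$ entries of its row. The $\mu_i$ are independent. Moreover, $\mathbb E|\mu_i|$ equals the total variation distance in Lemma 5. Thus
$$\frac1{D_0}\sum_{i\in I_0}|\mu_i|\le\frac1{24}\tag{12}$$
except with probability $\exp(-D_0/1152)$.

Condition on the free columns, and on the identities and contents of the opened tables. This determines $x$. Each decision to open a table used only information already revealed. So the key entries in the unopened groups remain independent, with means $\mu_i$.

Under (12), the conditional mean of $y_e(x)$ is at most $\frac32(\frac1{24}+\frac1{24})=\frac18$. By Hoeffding's inequality, a further deviation of $1/8$ has probability at most $\exp(-D_0/288)$.

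In both cases,
$$\Pr[y_e(x)\ge1/4]\le2\exp(-D/1152).$$
There are at most $2^KMh^2$ calls and at most $2^K$ gates. Since $D\ge\frac{C_1}4(K+\log(Mh))$, a union bound makes the total failure probability at most $1/2$ for large $C_1$. This proves (d) and completes Proposition 1. $\blacksquare$

### B.4 Choice of parameters

For $m=\infty$, we use a finite sum with one index per label and let $\xi$ be a uniform index. An algorithm for this stochastic problem can be simulated by one that chooses component indices. Thus every finite-sum lower bound below also applies to problem (1).

**Scaling.** Given the sum in Proposition 1, set
$$f_s(x)=30\epsilon\,\zeta\,F_s(x/\zeta),\qquad\zeta=30C_1\epsilon h/L .$$
Each $f_s$ is $L$-smooth. With $C_2=39600\,C_1$, the gap and noise requirements hold provided that
$$C_2\,2^Kh\le H,\qquad30C_1hM^{1/q}\le S.\tag{13}$$
In the event of (d), the gradient norm is at least $3\epsilon$. Its expectation therefore exceeds $\epsilon$, and
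$$\mathsf N>10^{-7}2^KMh^2.\tag{14}$$

Put $S_0=S/(15000\,C_1)$ and $m_0=m/500^2$. We first assume that $S_0,m_0\ge1$.

**The start-up term.** Let $u$ be a uniform sign, and consider
$$f_s(x)=\tfrac L2x_1^2-3\epsilon z^sx_1,\qquad\mathbb E_s\,z^s=u,$$
where $x_1$ denotes the first coordinate. The gap is $9\epsilon^2/(2L)\le\Delta$. The gradient norm is at least $3\epsilon$ whenever $ux_1\le0$. If the transcripts for $u=\pm1$ are within total variation distance $1/4$, this event has probability at least $3/8$ at the output. The expected gradient norm then exceeds $\epsilon$.

For $p\ge2$, form $z^s$ from a single row as in B.2, with $M=1$ and $h=\lfloor500\min\{\sqrt{m_0},S_0\}\rfloor$. The noise is at most $3\epsilon(2h+1)\le\sigma$. By exchangeability and Lemma 5, more than $\lfloor h^2/10^4\rfloor$ calls are needed.

For $p<2$, take $M=\lfloor\min\{m_0,S_0^q\}\rfloor$ labels and assign each to $r=\lfloor m/M\rfloor$ indices. Choose one label uniformly at random. Set $z^s=(m/r)u$ on that label, and $z^s=0$ elsewhere. The noise has $L^p$-norm at most $3\epsilon(2M^{1/q}+1)\le\sigma$. With at most $M/4$ calls, the chosen label is found with probability at most $1/4$.

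In both cases,
$$\mathsf N=\Omega_p\big(\min\{m,S^{\bar q}\}\big).\tag{15}$$

**The main term.** Choose
$$M=\big\lfloor\min\{d/2,\ m_0,\ S_0^q\}\big\rfloor,\qquad h=\big\lfloor500\min\{\sqrt{m_0/M},\ S_0M^{-1/q}\}\big\rfloor .$$
Then $h\ge500$ and $Mh^2\le m$, and the second condition in (13) holds.

If $d/2$ attains the minimum defining $M$, then $Mh=\Omega(\min\{\sqrt{md},\,d^{1/p}S\})$. Otherwise $Mh\ge M=\Omega_p(\min\{m,S^q\})$. So $Mh=\Omega_p(\Lambda)$ in every case.

Suppose that $H\ge4C_2h$, and take $K=\lfloor\log_2(H/(C_2h))\rfloor\ge2$. We have $K\le\log_2H$ and $\log(Mh)\le\sqrt d+\log H$. Hence $d\ge C\log^2H$, with $C$ large, implies the dimension condition of Proposition 1. Now (14) gives
$$\mathsf N=\Omega(HMh)=\Omega_p(H\Lambda).$$

Suppose instead that $H<4C_2h$. Then $H\Lambda=O_p(Mh^2)$. We also have $Mh^2\le m$ and $Mh^2\le(hM^{1/q})^{\bar q}\le S^{\bar q}$. So (15) already gives $\mathsf N=\Omega_p(H\Lambda)$.

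**Small $S$ or $m$.** If $S_0<1$ or $m_0<1$, the claimed bound is $O_p(H)$. Take the scaled objective $f$ with $M=1$, $h=500$, $500^2$ components, and $K$ as above. Use $f$ itself as every sample function, so that the noise is zero. One call to $f$ can be simulated by $500^2$ component calls. Proposition 1(d) therefore gives $\mathsf N=\Omega(H)$. This completes the proof of Theorem 2. $\blacksquare$

For the second remark in Section 4, suppose that $m=\infty$, $S_0\ge1$ and $d\ge C\log^2(HS)$. Take $M=1$, $h=\lfloor500S_0\rfloor$, $\zeta=30C_1\epsilon/L$ and $K=\lfloor\log_2(H/C_2)\rfloor$. By Proposition 1, the objective is $L$-smooth and Assumption 2 holds with $p=\infty$. Part (d) then gives $\Omega(HS^2)$ calls.

## C Proof of Theorem 3

Fix a worker $j$, and let $\hat g_i(x)$ be $G_i$ times the sign in (4). Averaging over $U$ gives
$$\mathbb E_U\,\hat g_i(x)=\nabla_if_j(x;\xi),\qquad\mathbb E_U|\hat g_i(x)-\hat g_i(y)|=|\nabla_if_j(x;\xi)-\nabla_if_j(y;\xi)|.$$
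The second identity holds because the two signs differ exactly when $G_iU_i$ falls between the two derivatives.

Thus $\hat g$ is unbiased for $\nabla f_j$, and its noise in coordinate $i$ is at most $2G_i$. It also satisfies $\mathbb E\|\hat g(x)-\hat g(y)\|_1\le L\|x-y\|_\infty$. Lemma 1(ii) needs only this first-moment bound. It therefore applies with $p=\infty$ and $\sigma_i=2G_i$, using the same weights for all workers.

Set $S=2G/\epsilon$, $J=\lceil\log_2S\rceil$ and $V_k=8S2^k$. Choose $\eta$, $T$ and $B_*$ as in Appendix A, and choose $B_k$ by (5). Then $A^2=8SJ^2$.

For a batch of nominal size $B$, each worker draws $\lceil B/n\rceil$ independent pairs $(\xi,U)$, and the server averages all reports. The average is unbiased for the required gradient or gradient difference of $f$. It has at least $B$ independent terms, each centered at its own worker's mean. The error and descent estimates of Appendix A thus hold unchanged.

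The count in (6) shows that the nominal total is $O(S^2+HSJ^2)$ calls. Each worker makes a $1/n$ share of them, plus at most $2T$ calls from rounding. Every call produces one sign vector, and the server broadcasts $T=O(H)$ sign vectors. $\blacksquare$
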